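# LOCALIZED NEURAL ACTOR–CRITIC FOR DECENTRALIZED MARL: A SHORT PROOF OF FINITE-TIME GLOBAL CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents on a network can learn a joint policy from critics that see only a few hops, because distant agents have little effect on a local value. Wang, Zhang, Huang and Liu (2026) turned this principle into a finite-time bound on the policy gap of a localized neural actor–critic. Their proof uses an idealized localized gradient, a mixing theorem for the actor's sampler, a coupling with a stationary chain, and a transfer from the sampled gradient mapping to the true one. We give a short proof that needs none of these. Both the localization error and the sampling error are controlled by one elementary fact, that a bounded reward has a bounded discounted value, and the optimization step reduces to one quadratic identity. The theorem follows under its original hypotheses, with the constants $(8,10)$ improved to $(2,8)$ and without the burn-in term.

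## 1 INTRODUCTION

In networked multi-agent reinforcement learning (MARL), agents on a graph share an objective but interact only with their neighbors. The joint state–action space is too large to learn on directly. Scalable methods instead use the decay of influence with graph distance, which lets each agent estimate its value from a window of $\kappa$ hops (Qu et al., 2020; Lin et al., 2021).

W. Wang et al. (2026), abbreviated WZHL below, study such a method with neural critics. Their main result, Theorem 4.5, assumes spatial decay, policy regularity and a given critic accuracy. It bounds the expected policy gap after $T$ rounds by $\mathcal O(1/\sqrt T)$ plus an explicit floor. Theirs is the only proof we know of, and Table 1 lists its steps. This paper asks how many of those steps the theorem needs.

Table 1: **The two proofs.** Numbers in the middle column refer to WZHL.

| Step | WZHL | This work |
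|---|---|---|
| Localization | Truncation error, bias of an ideal direction, and distance from the target to the truncation (Lemmas C.1 and 3.1, Proposition 3.2) | One residual, used for both near and far agents |
| Sampling | Stationarity, mixing by coupling, stationary covariances, and a second coupling for burn-in (Proposition D.1, Lemma E.12) | One telescoping sum |
| Gradient error | Three comparisons through two intermediate directions (Proposition 4.4) | One termwise expansion |
| Ascent | Progress in the sampled mapping, then transfer by nonexpansiveness (Lemma E.16, Proposition E.17) | One quadratic identity |
| Constants | $(8,10)$ | $(2,8)$, no burn-in |

The largest saving is in the sampling step. The actor's chain restarts with probability $1-\gamma$, where $\gamma$ is also the discount factor. If we regard the sampled statistic as a reward, its discounted value therefore solves the Poisson equation of that chain. The batch error then telescopes in conditional expectation from any starting point, and convergence to equilibrium plays no role. This costs at most a factor $8$ in the squared error, which a sharper and shorter ascent argument more than recovers.

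Our contributions are as follows:

- **A short, complete proof.** Appendix B contains the whole argument. It takes as known only the policy-gradient theorem and the textbook inequalities for smooth functions and convex projections. No result of WZHL is used, and Appendix A.1 credits the earlier ideas involved.
- **A stronger bound.** Our bound is smaller than the original for every choice of parameters, and it does not depend on the burn-in length, which may be zero.

## 2 PROBLEM FORMULATION AND PRELIMINARIES

In this section, we first recall the model of WZHL in matrix notation, and then record the facts about values that the proof uses. We write $|\cdot|$ for the Euclidean norm. For a vector-valued function $f$ and a distribution $\nu$ on a finite set, $\|f\|_\infty:=\max_z|f(z)|$ and $\nu f:=\sum_z\nu(z)f(z)$.

### 2.1 NETWORKED MDP AND LOCALIZED POLICIES

There are $N$ agents on an undirected graph, and $\mathcal N_i^\ell$ is the ball of radius $\ell$ around agent $i$. Local states $s_i$ and actions $a_i$ take finitely many values, so the global pair $z=(s,a)$ lies in a finite set $\mathcal Z$. The initial state has law $\mu_0$, and transitions follow $P(s'\mid s,a)=\prod_iP_i(s_i'\mid s_{\mathcal N_i^1},a_{\mathcal N_i^1})$. The reward $r_i$ depends on the coordinates in $\mathcal N_i^{r_R}$ and satisfies $|r_i|\le R_{\max}$.

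Policies have the form $\pi_\theta(a\mid s)=\prod_i\pi_{\theta_i}(a_i\mid s_{\mathcal N_i^b})$, where $\theta$ ranges over a product $\Theta_b$ of closed Euclidean balls. Each factor is differentiable in $\theta_i$, and its support does not depend on $\theta_i$. For a discount $\gamma\in(0,1)$, the initial law, transition matrix and discounted occupancy on $\mathcal Z$ are

$$
\varrho_\theta(z):=\mu_0(s)\pi_\theta(a\mid s),\qquad
\mathcal P_\theta(z,z'):=P(s'\mid z)\pi_\theta(a'\mid s'),\qquad
\nu_\theta:=(1-\gamma)\sum_{k\ge0}\gamma^k\varrho_\theta\mathcal P_\theta^k. \tag{1}
$$

We omit $\theta$ when it is fixed.

### 2.2 DISCOUNTED VALUES AND SPATIAL DECAY

A stochastic matrix $B$ does not increase $\|\cdot\|_\infty$. Hence, for any vector-valued $f$,

$$
V=f+\gamma BV\quad\text{has the unique solution}\quad V=\sum_{k\ge0}\gamma^kB^kf,\qquad\text{and}\quad\|V\|_\infty\le\frac{\|f\|_\infty}{1-\gamma}. \tag{2}
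$$

The action-value of agent $j$ is the solution of $Q_j^\theta=r_j+\gamma\mathcal P_\theta Q_j^\theta$. The objective is $J(\theta):=\frac1N\sum_j\varrho_\theta Q_j^\theta$, and $J_b^\star:=\sup_{\Theta_b}J$. By (2), $|Q_j^\theta|$ and $|J|$ are at most $Q_{\max}:=R_{\max}/(1-\gamma)$, so $J$ varies by at most $J_{\rm rng}:=2Q_{\max}$.

Let $\psi_i^\theta(z):=\nabla_{\theta_i}\log\pi_{\theta_i}(a_i\mid s_{\mathcal N_i^b})$ be the score, set to zero off the support. Actions are independent given the state, and $\sum_{a_i}\nabla_{\theta_i}\pi_{\theta_i}(a_i\mid\cdot)=0$. Therefore

$$
\nu_\theta(\psi_i^\theta f)=0\qquad\text{for every real function $f$ that does not depend on $a_i$}. \tag{3}
$$

The policy-gradient theorem (Sutton et al., 1999) states that

$$
\nabla_{\theta_i}J(\theta)=\frac1{N(1-\gamma)}\sum_{j=1}^N\nu_\theta\big(\psi_i^\theta Q_j^\theta\big). \tag{4}
$$

**Definition 2.1** (Exponential decay property). The property holds with constants $c_{\rm EDP}>0$ and $\rho\in(0,1)$ if $|Q_j^\theta(z)-Q_j^\theta(z')|\le c_{\rm EDP}\rho^{\ell+1}$ for all $\theta\in\Theta_b$, all $j$, all integers $\ell\ge r_R$, and all $z,z'$ that agree on $\mathcal N_j^\ell$.

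## 3 THE LOCALIZED NEURAL ACTOR–CRITIC METHOD

In this section, we first describe the critic's target and then the actor update, with one lemma for each. Fix an integer $\kappa\ge\max\{r_R,b\}$. The *window* of agent $j$ is $(s_{\mathcal N_j^\kappa},a_{\mathcal N_j^\kappa})$. Put

$$
n_\kappa:=\max_j|\mathcal N_j^\kappa|,\qquad\delta:=c_{\rm EDP}\rho^{\kappa+1}.
$$

### 3.1 CONDITIONAL FINITE-HOP BELLMAN TARGET

By (1), $\nu\ge\gamma\nu\mathcal P$, so $\mathcal P$ restricts to a stochastic matrix on the support of $\nu$. Conditional expectation under $\nu$ given the window of $j$ is another stochastic matrix on that support, which we call $E_j$. The critic's target is the solution $U_j^\theta$ of

$$
U_j=E_j(r_j+\gamma\mathcal PU_j). \tag{5}
$$

It exists and is unique by (2) with $B=E_j\mathcal P$, and it depends only on the window. It is the fixed point that WZHL denote by $Q_{j,\kappa}^\theta$, viewed as a function of $z$.

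**Lemma 3.1** (Localization). *Suppose Definition 2.1 holds, and fix $\theta\in\Theta_b$.*

*(a) For every $j$, $|Q_j-U_j|\le\delta/(1-\gamma)$ on the support of $\nu$.*

*(b) If $j\notin\mathcal N_i^\kappa$, then $|\nu(\psi_iQ_j)|\le\|\psi_i\|_\infty\,\delta$.*

Appendix B.1 gives the proof.

### 3.2 NEURAL CRITIC AND ACTOR UPDATE

The actor samples from the *restart chain*, whose transition matrix is

$$
\mathcal K_\theta(z,\cdot):=\gamma\mathcal P_\theta(z,\cdot)+(1-\gamma)\varrho_\theta. \tag{6}
$$

**Algorithm 1** (WZHL). Start from $\theta_0\in\Theta_b$. For $t=0,\dots,T-1$:

1. Each agent $j$ trains a neural network on its window by temporal-difference learning and clips the output. This gives a function $\overline Q_{j,t}:\mathcal Z\to[-Q_{\max},Q_{\max}]$.
2. Run the chain $\mathcal K_{\theta_t}$, discard $H_{\rm a}\ge0$ burn-in steps, and record the next $M$ samples. Let $\widehat\nu_t$ be their empirical distribution.
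3. Form $h_t=(h_{1,t},\dots,h_{N,t})$ and update:

$$
h_{i,t}:=\frac1{N(1-\gamma)}\sum_{j\in\mathcal N_i^\kappa}\widehat\nu_t\big(\psi_i^{\theta_t}\overline Q_{j,t}\big),\qquad
\theta_{t+1}:=\Pi(\theta_t+\alpha h_t). \tag{7}
$$

Here $\Pi$ is the Euclidean projection onto $\Theta_b$. It acts block by block and keeps every iterate in $\Theta_b$.

**Lemma 3.2** (Restart-chain batch). *Let $Z_1,\dots,Z_M$ be a Markov chain with transition matrix $\mathcal K_\theta$ and any initial law. Then every vector-valued $f$ on $\mathcal Z$ satisfies*

$$
\mathbb E\,\Big|\frac1M\sum_{\ell=1}^Mf(Z_\ell)-\nu_\theta f\Big|^2\le\frac{8\|f\|_\infty^2}{(1-\gamma)M}.
$$

Appendix B.2 gives the proof.

## 4 FINITE-TIME CONVERGENCE ANALYSIS

In this section, we first state the hypotheses of WZHL's theorem and bound the gradient error, and then state the policy guarantee.

### 4.1 CRITIC AND POLICY-GRADIENT ACCURACY

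Let $\mathcal G_\alpha(\theta):=\big(\Pi(\theta+\alpha\nabla J(\theta))-\theta\big)/\alpha$ be the gradient mapping.

**Assumption 4.1** (Policy regularity). For constants $L_{\psi,i},L_J,\mu,C_{\rm hc}>0$ and $\varepsilon_{\rm bias}\ge0$, the following hold on $\Theta_b$: (i) $\|\psi_i^\theta\|_\infty\le L_{\psi,i}$; (ii) $\nabla J$ is $L_J$-Lipschitz; and (iii)

$$
\sqrt\mu\,\big(J_b^\star-J(\theta)\big)\le|\mathcal G_\alpha(\theta)|+C_{\rm hc}\sqrt{\varepsilon_{\rm bias}}.
$$

**Assumption 4.2** (Critic accuracy and actor sampling). Let $\mathcal H_t$ be the history up to the choice of $\theta_t$. There is a constant $\varepsilon_{\rm TD}\ge0$ such that, in every round: (i) $\mathbb E\big[\nu_{\theta_t}\big((\overline Q_{j,t}-U_j^{\theta_t})^2\big)\mid\mathcal H_t\big]\le\varepsilon_{\rm TD}^2$ almost surely for each $j$; and (ii) given $\mathcal H_t$, the actor's chain is independent of critic training.

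With $L_\psi:=(\sum_iL_{\psi,i}^2)^{1/2}$, the constants of WZHL are

$$
C_{{\rm loc},\kappa}:=\frac{L_\psi c_{\rm EDP}}{1-\gamma}+\frac{n_\kappa L_\psi\gamma c_{\rm EDP}}{N(1-\gamma)^2},\qquad
C_{{\rm TD},\kappa}:=\frac{n_\kappa L_\psi}{N(1-\gamma)},\qquad
F_\kappa:=C_{{\rm TD},\kappa}Q_{\max},\qquad
C_\gamma:=\frac{1+7\gamma}{1-\gamma}.
$$

Their error level $\varepsilon_{\rm AC}$ and our error level $\varepsilon_\ast$ differ only in the last term:

$$
\begin{aligned}
\varepsilon_{\rm AC}&:=C_{{\rm loc},\kappa}\rho^{\kappa+1}+C_{{\rm TD},\kappa}\varepsilon_{\rm TD}+F_\kappa\Big(2\gamma^{H_{\rm a}/2}+\sqrt{C_\gamma/M}\Big),\\
\varepsilon_\ast&:=C_{{\rm loc},\kappa}\rho^{\kappa+1}+C_{{\rm TD},\kappa}\varepsilon_{\rm TD}+F_\kappa\sqrt{\frac8{(1-\gamma)M}}.
\end{aligned} \tag{8}
$$

**Proposition 4.3** (Policy-gradient estimation error). *Under Definition 2.1 and Assumptions 4.1(i) and 4.2, $\mathbb E|h_t-\nabla J(\theta_t)|^2\le\varepsilon_\ast^2$ for every $t$.*

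Appendix B.3 gives the proof.

### 4.2 FINITE-TIME POLICY GUARANTEE

The last lemma measures the progress of an inexact step directly by the true gradient mapping.

**Lemma 4.4** (One-step increase). *Suppose Assumption 4.1(ii) holds and $0<\alpha\le1/L_J$. For every $\theta\in\Theta_b$ and every vector $h$,*

$$
J\big(\Pi(\theta+\alpha h)\big)-J(\theta)\ge\frac\alpha2\Big(|\mathcal G_\alpha(\theta)|^2-|h-\nabla J(\theta)|^2\Big).
$$

**Theorem 4.5** (Finite-time policy gap). *Suppose Definition 2.1 and Assumptions 4.1–4.2 hold. Run Algorithm 1 with $0<\alpha\le1/L_J$, and let $\tau$ be uniform on $\{0,\dots,T-1\}$ and independent of the run. Then*

$$
\mathbb E\big[J_b^\star-J(\theta_\tau)\big]\le\frac1{\sqrt\mu}\left(\sqrt{\frac{2J_{\rm rng}}{\alpha T}+\varepsilon_\ast^2}+C_{\rm hc}\sqrt{\varepsilon_{\rm bias}}\right),
\qquad\text{and}\qquad\varepsilon_\ast^2\le8\,\varepsilon_{\rm AC}^2. \tag{9}
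$$

Appendix B.4 proves both statements. Theorem 4.5 of WZHL is the same inequality with $8J_{\rm rng}/(\alpha T)+10\,\varepsilon_{\rm AC}^2$ under the root, so it follows from (9) in full. Since $\varepsilon_\ast$ does not involve $H_{\rm a}$, the burn-in can be dropped from the algorithm without changing the guarantee.

## 5 CONCLUSION

The finite-time guarantee for the localized neural actor–critic needs no mixing or coupling argument. The bound (2) on discounted values controls both the bias of the critic's target and the correlations in the actor's batch. One quadratic identity then turns the gradient error into the policy-gap bound, with smaller constants than before.

## A RELATED WORK AND LIMITATIONS

### A.1 RELATED WORK

The model, the algorithm and the theorem are due to WZHL, and we keep their plan of bounding the gradient error before summing an ascent inequality. Our contribution is the shorter route through that plan. It draws on three lines of work.

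**1) Localized RL and state aggregation.** The score cancellation in Lemma 3.1(b) goes back to Qu et al. (2020) and is also used by WZHL. Lemma 3.1(a) is the aggregation bound of Tsitsiklis & Van Roy (1996), and Lin et al. (2021) already treat a finite-hop window as an aggregate state. WZHL obtain this inequality by adding two other estimates. We prove it directly and apply it only to nearby agents, which gives exactly their constant $C_{{\rm loc},\kappa}$ without an ideal direction. D. Wang et al. (2026) prove a related stationarity bound for random-feature critics with independent samples.

**2) Averages along Markov chains.** The Poisson equation is a standard tool for such averages (Meyn & Tweedie, 2009, Chapter 17; Chen et al., 2020). The correspondence between discounting and restarting is also classical (Ross, 1968; Konda, 2002). Xu et al. (2020) prove a batch bound of the same form as Lemma 3.2, also without burn-in, from a geometric mixing assumption. That inequality is therefore not new, but using their result here would first require proving stationarity and mixing. The explicit Poisson solution avoids both.

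**3) Projected steps with inexact gradients.** WZHL bound the sampled gradient mapping first, in the manner of Ghadimi et al. (2016). The alternative of comparing the actual step with a virtual exact step appears in Xiao & Zhang (2014), Reddi et al. (2016) and Li & Li (2018). Lemma 4.4 writes that comparison as an identity. It covers every $\alpha\le1/L_J$ and has the constants familiar from unconstrained biased gradient methods (Ajalloeian & Stich, 2020).

### A.2 LIMITATIONS

Critic accuracy and gradient domination are hypotheses of the original theorem, and they remain hypotheses here. WZHL study sufficient conditions for them in separate results, including a neural temporal-difference bound (their Proposition 4.3). We neither use nor reprove those results, and any valid $\varepsilon_{\rm TD}$ can be substituted into (9).

Our intermediate quantity $\varepsilon_\ast$ can exceed $\varepsilon_{\rm AC}$, by at most a factor $\sqrt8$. The improvement we claim is in the final theorem and not in their gradient-error estimate.

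## B PROOFS FOR THE FINITE-TIME ANALYSIS

### B.1 SPATIAL LOCALIZATION

*Proof of Lemma 3.1.* Work on the support of $\nu$, and let $D:=Q_j-E_jQ_j$. Since $(E_jQ_j)(z)$ averages $Q_j$ over points that agree with $z$ on $\mathcal N_j^\kappa$, Definition 2.1 gives $|D|\le\delta$.

(a) Subtracting (5) from $E_jQ_j=E_j(r_j+\gamma\mathcal PQ_j)$ gives

$$
Q_j-U_j=D+\gamma E_j\mathcal P(Q_j-U_j).
$$

Now apply (2) with $B=E_j\mathcal P$.

(b) The graph is undirected, so $i\notin\mathcal N_j^\kappa$ and $E_jQ_j$ does not depend on $a_i$. By (3), $\nu(\psi_iQ_j)=\nu(\psi_iD)$, whose norm is at most $\|\psi_i\|_\infty\delta$. □

### B.2 RESTART SAMPLING

*Proof of Lemma 3.2.* Put $F:=\|f\|_\infty$, and let $V=f+\gamma\mathcal PV$ be the discounted value of $f$. By (1) and (2), $(1-\gamma)\varrho V=\nu f$ and $\|V\|_\infty\le F/(1-\gamma)$. Hence

$$
\mathcal KV=\gamma\mathcal PV+(1-\gamma)\varrho V=V-f+\nu f.
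$$

The centered sample $x_\ell:=f(Z_\ell)-\nu f$ thus equals $(V-\mathcal KV)(Z_\ell)$. By the Markov property, its tail sums telescope:

$$
\mathbb E[x_\ell+\dots+x_M\mid Z_\ell]=\big(V-\mathcal K^{M-\ell+1}V\big)(Z_\ell).
$$

This vector has norm at most $2F/(1-\gamma)$, and $|x_\ell|\le2F$. Expanding the square and conditioning the $\ell$-th term on $Z_\ell$ gives

$$
\mathbb E\Big|\sum_{\ell=1}^Mx_\ell\Big|^2\le2\sum_{\ell=1}^M\mathbb E\langle x_\ell,\;x_\ell+\dots+x_M\rangle\le\frac{8MF^2}{1-\gamma}.
$$

Divide by $M^2$. □

### B.3 POLICY-GRADIENT ESTIMATION ERROR

*Proof of Proposition 4.3.* Drop $t$ and $\theta_t$ from the notation. By (4) and (7),

$$
N(1-\gamma)\big(h_i-\nabla_{\theta_i}J\big)
=\sum_{j\in\mathcal N_i^\kappa}\Big[(\widehat\nu-\nu)(\psi_i\overline Q_j)+\nu\big(\psi_i(\overline Q_j-U_j)\big)+\nu\big(\psi_i(U_j-Q_j)\big)\Big]-\sum_{j\notin\mathcal N_i^\kappa}\nu(\psi_iQ_j).
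$$

In order, the four kinds of term have root mean square at most $L_{\psi,i}$ times:

- $\sigma:=Q_{\max}\sqrt{8/((1-\gamma)M)}$, by Lemma 3.2 applied conditionally on $\mathcal H_t$ and the critics, as Assumption 4.2(ii) allows;
- $\varepsilon_{\rm TD}$, by Cauchy–Schwarz and Assumption 4.2(i);
- $\delta/(1-\gamma)=\delta+\gamma\delta/(1-\gamma)$, by Lemma 3.1(a);
- $\delta$, by Lemma 3.1(b).

The triangle inequality in $L_2$ therefore gives

$$
\big(\mathbb E|h_i-\nabla_{\theta_i}J|^2\big)^{1/2}\le\frac{L_{\psi,i}}{N(1-\gamma)}\Big[N\delta+n_\kappa\Big(\frac{\gamma\delta}{1-\gamma}+\varepsilon_{\rm TD}+\sigma\Big)\Big]=\frac{L_{\psi,i}}{L_\psi}\,\varepsilon_\ast.
$$

Square and sum over $i$. □

### B.4 PROJECTED ASCENT AND PROOF OF THE MAIN THEOREM

*Proof of Lemma 4.4.* Write $g:=\nabla J(\theta)$, $v:=\mathcal G_\alpha(\theta)$ and $\Pi(\theta+\alpha h)=\theta+\alpha u$. Smoothness on the convex set $\Theta_b$ and $\alpha L_J\le1$ give

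$$
J(\theta+\alpha u)-J(\theta)\ge\alpha\langle g,u\rangle-\frac{L_J\alpha^2}2|u|^2\ge\frac\alpha2\big(2\langle g,u\rangle-|u|^2\big).
$$

For any four vectors, expanding the right side verifies the identity

$$
2\langle g,u\rangle-|u|^2=|v|^2-|h-g|^2+\big|(h-g)-(u-v)\big|^2+2\langle g-v,v\rangle+2\langle h-u,u-v\rangle.
$$

The last two inner products are nonnegative by the projection inequality $\langle x-\Pi x,\Pi x-y\rangle\ge0$ for $y\in\Theta_b$. For the first take $(x,y)=(\theta+\alpha g,\theta)$, and for the second take $(x,y)=(\theta+\alpha h,\theta+\alpha v)$. Dropping the last three terms proves the lemma. □

*Proof of Theorem 4.5.* Apply Lemma 4.4 to $(\theta_t,h_t)$, take expectations, and average over $t<T$. The increments of $J$ sum to at most $J_{\rm rng}$, so Proposition 4.3 gives

$$
\big(\mathbb E|\mathcal G_\alpha(\theta_\tau)|\big)^2\le\frac1T\sum_{t=0}^{T-1}\mathbb E|\mathcal G_\alpha(\theta_t)|^2\le\frac{2J_{\rm rng}}{\alpha T}+\varepsilon_\ast^2.
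$$

Taking expectations in Assumption 4.1(iii) at $\theta_\tau$ yields the first inequality in (9). Finally, $C_\gamma\ge1/(1-\gamma)$, so comparing the two lines of (8) term by term gives $\varepsilon_\ast\le\sqrt8\,\varepsilon_{\rm AC}$. □
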